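# The Sample Complexity of Architecture Search with Axis-Aligned Tree Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) of an axis-aligned soft tree ensemble requires the splitting features to be fixed before training. Kanoh & Sugiyama (2024) propose to select them by Multiple Kernel Learning (MKL) over oblivious trees. We ask how many samples this approach needs to learn a hard decision tree with $L$ leaves, in the worst case over input distributions. For features in $\{-1,1\}$, polynomially many suffice. For $L-1$ features in $\{-1,0,1\}$, squared-loss MKL needs $\exp(\Theta(\sqrt{L\log(1/\varepsilon)}))$ samples to reach squared error $\varepsilon$, for $\varepsilon$ between a small constant and an exponentially small quantity. The lower bound holds for one known conjunction, every compact convex search space that treats the features symmetrically, and every regularization strength, including the ridgeless limit. If the architectures and the kernel coefficients are instead chosen arbitrarily after seeing the sample, $\exp(\Omega(L^{1/3}\log^{2/3}(1/\varepsilon)))$ samples remain necessary. In that unrestricted model, classifying according to a forest with $L$ leaves can require $L^{\Omega(\log L)}$ samples. Including the splitting thresholds in the search restores a polynomial bound.

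## 1. Introduction

Tree ensembles are a standard choice for tabular data, and their *axis-aligned splitting* is regarded as one reason for their success (Grinsztajn et al., 2022). *Soft trees* make the splits differentiable, so that the training of an infinite ensemble can be studied through its *Neural Tangent Kernel* (NTK) (Jacot et al., 2018; Kanoh & Sugiyama, 2022; 2023). Kanoh & Sugiyama (2024) brought the axis-aligned constraint into this theory. In their formulation, gradient descent tunes thresholds and leaves, while the feature at each node is chosen beforehand. They argue that this is a mild restriction because any selection method can supply the features. They prove that oblivious trees suffice as candidates, and they select among these by *Multiple Kernel Learning* (MKL).

In this paper, we ask how much a better selection method could achieve. Our test is whether the resulting model can learn a single hard decision tree. On three-valued features, no selection method makes this possible with polynomially many samples under the squared loss. The hard example is one rule. On a board whose cells hold X, O, or nothing, it asks whether the board is free of X.

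Lower bounds for a *fixed* kernel are well developed. Dimension arguments show that one feature space cannot serve a large class of targets (Ben-David et al., 2002; Kamath et al., 2020). The closest such result is that uniformly approximating all disjunctions of $n$ bits requires dimension $2^{\Omega(\sqrt n)}$ (Klivans & Sherstov, 2010). Symmetry arguments turn a single target into a class by taking its orbit (Ng, 2004; Warmuth & Vishwanathan, 2005; Abbe & Boix-Adserà, 2022; Pozdnyakov, 2026). These bounds do not settle the question for MKL, whose kernel depends on the labels. Indeed, we show that MKL learns Boolean trees, including disjunctions, from polynomially many samples. To our knowledge, the bounds below are the first superpolynomial sample lower bounds for tree NTKs with a learned architecture.

We obtain the following results. Here $L$ counts the leaves of the target, features lie in $\{-1,0,1\}$ unless stated otherwise, and the squared error $\varepsilon$ lies between $e^{-c(L-1)}$ and $1/36$ for an absolute constant $c$.

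- **A lower bound for MKL.** For a suitable input distribution, squared-loss MKL needs $\exp(\Omega(\sqrt{L\log(1/\varepsilon)}))$ samples to learn one rule. This holds for every compact convex search space that is invariant under permuting the features, with any depths, hyperparameters, and regularization (Theorem 3.2).

- **Lower bounds for arbitrary architecture search.** Any predictor expanded in tree NTKs at the sample points needs $\exp(\Omega(L^{1/3}\log^{2/3}(1/\varepsilon)))$ samples in the worst case (Theorem 3.3). For forests, such predictors can need $L^{\Omega(\log L)}$ samples to reach classification error below $0.49$ (Theorem 3.5).

- **A matching upper bound.** MKL over oblivious trees of depth $O(\sqrt{L\log(1/\varepsilon)})$ learns every tree on $F$ features from $\exp(O(\sqrt{L\log(1/\varepsilon)}))\log(F+1)$ samples (Theorem 4.1).

- **The role of the thresholds.** On features in $\{-1,1\}$, MKL needs only polynomially many samples (Proposition 4.3). The obstruction therefore disappears when the search selects a threshold together with each feature.

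## 2. Preliminaries

We recall the axis-aligned tree NTK and specify the learners under study. Logarithms are natural unless a base is shown.

### 2.1. Axis-Aligned Soft Tree Ensembles

A node of a soft tree sends $x\in\mathbb R^F$ to the left with weight $\sigma(\boldsymbol w^\top x+\beta b)$ and to the right with the remaining weight. Here $\beta>0$, and $\sigma$ is a sigmoid-like function symmetric about $(0,1/2)$. The standard choice is the scaled error function $\sigma(p)=\frac12\operatorname{erf}(\alpha p)+\frac12$ with $\alpha>0$. A tree averages its leaf values according to these weights. An ensemble adds $M$ trees and divides by $\sqrt M$.

In an axis-aligned tree, all entries of $\boldsymbol w$ but one start at zero, and the remaining parameters start as independent standard Gaussians. The zero entries are frozen in the AAA setting and trained in the AAI setting. For independent standard Gaussians $u,v$, let

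$$\mathcal T(p,q)=\mathbb E[\sigma(up+\beta v)\sigma(uq+\beta v)],\qquad \dot{\mathcal T}(p,q)=\mathbb E[\dot\sigma(up+\beta v)\dot\sigma(uq+\beta v)].$$

For a multiset $S$ of features, define the *path kernel*

$$\Theta_S(x,x')=\prod_{s\in S}\mathcal T(x_s,x'_s)+\sum_{s\in S}\Sigma_s(x,x')\,\dot{\mathcal T}(x_s,x'_s)\prod_{t\in S\setminus\{s\}}\mathcal T(x_t,x'_t).\tag{1}$$

Here $\Sigma_s=x_sx'_s+\beta^2$ for AAA and $\Sigma_s=x^\top x'+\beta^2$ for AAI. Features are counted with multiplicity, and $\Theta_\emptyset=1$.

**Theorem 2.1** (Kanoh & Sugiyama, 2024). *As $M\to\infty$, the NTK at initialization of an axis-aligned architecture converges in probability to $\sum_\ell\Theta_{S_\ell}$, where $S_\ell$ lists the features on the path to leaf $\ell$. The oblivious tree whose levels use the features $S$ has limiting NTK $2^{|S|}\Theta_S$. Adding ensembles with separate parameters adds their NTKs.*

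A *mixture kernel* is a finite nonnegative combination of path kernels. Each term may have its own $\sigma$, $\beta$, and training setting. This covers every finite mixture of axis-aligned architectures. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space of $k$.

### 2.2. Architecture Search

A *hard tree* has tests of the form $x_s>\theta$ and leaf values in $[0,1]$. A learner receives independent inputs $x_1,\dots,x_N$ from a distribution $P$, with noiseless labels $y_i=f(x_i)$. The *risk* of a predictor $g$ is $R(g)=\mathbb E_P(g-f)^2$.

Given a kernel $k$, NTK training from zero output follows

$$\frac{\partial g_\tau}{\partial\tau}=-\frac\eta N\sum_{i=1}^N\big(g_\tau(x_i)-y_i\big)\,k(x_i,\cdot),\qquad g_0=0.\tag{2}$$

A *search space* $\mathcal K$ is a nonempty compact convex set of mixture kernels, chosen before the sample is drawn. For $\lambda>0$, *MKL over $\mathcal K$* (Lanckriet et al., 2004; Micchelli & Pontil, 2005) returns the function $g$ in a solution of

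$$\min_{k\in\mathcal K}\ \min_g\ \sum_{i=1}^N\big(g(x_i)-y_i\big)^2+\lambda\|g\|_k^2.\tag{3}$$

We call $\mathcal K$ *symmetric* if permuting the features maps it to itself. For example, one may take all oblivious trees up to a given depth, over a grid of hyperparameters, with nonnegative weights in an $\ell_p$ ball for any $p\ge1$. Their uniform mixture alone also forms a symmetric search space.

To cover other methods, we call

$$g=b+\sum_{i=1}^N a_i\,k_i(x_i,\cdot)\tag{4}$$

a *kernel expansion*, where $b,a_i$ are any real numbers and $k_i$ are any mixture kernels. All of them may depend on the sample, the target, and $P$. This form includes the solutions of Equations (2) and (3). It also includes EasyMKL (Aiolli & Donini, 2015) followed by a support vector machine, the procedure used by Kanoh & Sugiyama (2024).

## 3. The Limits of Architecture Search for Axis-Aligned Trees

Section 3.1 identifies a constraint shared by all architectures. We apply it to MKL in Section 3.2 and to arbitrary kernel expansions in Section 3.3. The proofs are in Appendices A to D.

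### 3.1. Setup on Three-Valued Features

Let the input space be $\{-1,0,1\}^F$. Our main target is

$$f_*(x)=\prod_{s=1}^F\mathbb 1[x_s\le 1/2],\tag{5}$$

a hard tree with $L=F+1$ leaves. It is easy to learn by other means. Keeping the threshold tests that all positive examples pass gives risk $\varepsilon$ from $O(F/\varepsilon)$ samples (Valiant, 1984).

The *support* of $x$ is the set of its nonzero coordinates. For $J\subseteq[F]$, let $\chi_J(x)=\prod_{s\in J}x_s$.

**Lemma 3.1.** *The Hilbert space of a mixture kernel $k$ has mutually orthogonal subspaces $\mathcal H_J$, $J\subseteq[F]$, and vectors $u_{J,A}\in\mathcal H_J$, such that every $x$ with support $A$ satisfies*

$$k(x,\cdot)=\sum_{J\subseteq A}\chi_J(x)\,u_{J,A}.\tag{6}$$

*In particular, let $x'$ have support $A'$. On inputs with support $A$, the function $k(x',\cdot)$ is a polynomial of degree at most $|A\cap A'|$ in the signs of the input.*

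A training point can therefore contribute an interaction among signs only on features where it is nonzero. Deeper trees and harder splits do not relax this constraint.

### 3.2. The Lower Bound for MKL

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $e^{-cF}\le\varepsilon\le1/36$ and*

$$Q=\exp\big(c\sqrt{F\log(1/\varepsilon)}\big).$$

*Then there is a distribution $P$ on $\{-1,0,1\}^F$ such that, for the target $f_*$:*

*(a) For every symmetric search space and every $N\le Q$, the following holds with probability at least $0.99$. Every output of MKL, for every $\lambda>0$, has risk greater than $\varepsilon$. So does every limit of such outputs.*

*(b) For every mixture kernel $k$ with $\mathbb E_P\,k(x,x)\le1$, every $g$ with $R(g)\le\varepsilon$ has $\|g\|_k^2\ge Q$. Training with such a kernel by Equation (2) needs time $\eta\tau\ge Q$ to reach risk $\varepsilon$, on any sample.*

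Part (b) applies even to a mixture supplied by an oracle. It is a close relative of the lower bound for set disjointness (Razborov, 2003), and its proof follows the pattern matrix method (Sherstov, 2011).

A norm bound alone does not limit the sample size, since a weakly regularized learner may output a function of enormous norm. Part (a) excludes this possibility. Approximating $f_*$ requires sign interactions of high order. In a small sample, most such interactions visible at one training point are visible at no other. The optimality condition of MKL then keeps their coefficients at the scale needed to fit individual labels. That scale is too small to produce the required effect on new inputs.

### 3.3. Lower Bounds for Arbitrary Architecture Search

One might hope to do better with another objective, greedy tree growth, or prior knowledge of the target. The next theorem covers all these options, provided the final predictor is a kernel expansion.

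**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for $e^{-cF}\le\varepsilon\le1/36$, some distribution $P$ on $\{-1,0,1\}^F$ has the following property. On every sample from $P$ of size*

$$N\le\exp\big(c\,F^{1/3}\log^{2/3}(1/\varepsilon)\big),$$

*every kernel expansion has risk greater than $\varepsilon$ for the target $f_*$.*

The proof restricts the predictor to a random support that has small intersection with every training support. This is in the spirit of the restriction argument of Krause & Pudlák (1997) and the designs of Nisan & Wigderson (1994).

The distributions above are adversarial. A weaker bound holds for independent features.

**Proposition 3.4.** *Let $F\ge2$, and let the features be independent with $\Pr[x_s=1]=\Pr[x_s=-1]=1/(2F)$. For every integer $1\le w\le F$ and every $N\le F^w/2$, any learner that outputs a kernel expansion has expected risk at least $(4w)^{-w}/6$ for the target $f_*$.*

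Fixing a large $w$ and letting $F$ grow rules out expected risk $\varepsilon$ from $\operatorname{poly}(F,1/\varepsilon)$ samples.

The results so far concern real-valued predictions. They do not imply a classification bound, because $f_*$ can be written as a thresholded sum of stumps. Classification becomes hard when the target is a sum of rules.

**Theorem 3.5.** *For every sufficiently large integer $r$, let $F=r2^r$ and $L=2^r(F+1)$. There are a distribution $P$ on $\{-1,0,1\}^F$ and a sum $f$ of hard trees, with at most $L$ leaves in total and $f\in\{0,1\}$ almost surely, such that the following holds. On every sample from $P$ of size $N\le L^{(\log_2L)/25}$, every kernel expansion $g$ satisfies*

$$\Pr_{x\sim P}\big[\mathbb 1[g(x)>0]\ne f(x)\big]\ge0.49.$$

Kamath et al. (2020) point out that strong classification bounds obtained by their dimension method would have consequences in circuit complexity. Theorem 3.5 avoids that difficulty by using the structure in Lemma 3.1.

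## 4. Insights Derived from Matching Upper Bounds

We show that Theorem 3.2 is sharp (Section 4.1) and identify a change that removes the obstruction (Section 4.2). In this section we use AAA with the scaled error function and fixed $\alpha,\beta>0$, on which the constants may depend. Let $K_S=\Theta_S/\max_x\Theta_S(x,x)$, with the maximum taken over the input space. The proofs are in Appendices E and F.

### 4.1. Sufficiency of Oblivious Trees of Square-Root Depth

Let $\mathcal K_D$ be the convex hull of the kernels $K_S$ for sets $S\subseteq[F]$ with $|S|\le D$. Up to normalization, these are the candidates enumerated by Kanoh & Sugiyama (2024).

**Theorem 4.1.** *There is a constant $C$ with the following property. Let $e^{-L}\le\varepsilon\le1/36$ and*

$$N\ge\exp\big(C\sqrt{L\log(1/\varepsilon)}\big)\log(F+1).$$

*There are $D\le C\sqrt{L\log(1/\varepsilon)}$ and $\lambda>0$ such that, for every hard tree with at most $L$ leaves and every distribution on $\{-1,0,1\}^F$, MKL over $\mathcal K_D$ has risk at most $\varepsilon$ with probability at least $2/3$.*

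That trees with $L$ leaves have approximating polynomials of degree $O(\sqrt L)$ follows from quantum query algorithms (Cornelissen et al., 2022). For Theorem 4.1 we also need to control the coefficients, without losing a logarithmic factor in the exponent. We do so with an explicit construction.

Since $\mathcal K_D$ is symmetric, the upper and lower bounds meet.

**Corollary 4.2.** *Let $F=L-1$ and $e^{-cF}\le\varepsilon\le1/36$. Consider the least $N$ for which MKL, with some symmetric search space and some $\lambda$, has risk at most $\varepsilon$ with probability at least $2/3$ for all hard trees with at most $L$ leaves and all distributions on $\{-1,0,1\}^F$. Then*

$$\log N=\Theta\big(\sqrt{L\log(1/\varepsilon)}\big).$$

Thus, enlarging $\mathcal K_D$ symmetrically by deeper trees, repeated features, AAI kernels, or other hyperparameters can improve only the constant in the exponent.

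### 4.2. Searching over Thresholds

**Proposition 4.3.** *Let the input space be $\{-1,1\}^F$. Let $f$ be a sum of hard trees with at most $L$ leaves in total, and let $P$ be any distribution under which $f\in[0,1]$ almost surely. Consider MKL over the convex hull of the $K_S$ for multisets of size $O(L\log(2L))$. For $0<\varepsilon<1$ and a suitable $\lambda$ independent of $f$ and $P$, it has risk at most $\varepsilon$ with probability at least $2/3$ from $\operatorname{poly}(L,1/\varepsilon)\log(F+1)$ samples.*

Now replace each three-valued feature by the two features $\operatorname{sign}(x_s-\frac12)$ and $\operatorname{sign}(x_s+\frac12)$. No hard tree grows under this change, so Proposition 4.3 applies to all targets of Section 3. Selecting one of the new features means selecting an original feature together with a threshold. The superpolynomial cost therefore comes from leaving the thresholds to training in the kernel regime.

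## 5. Conclusion

We determined, up to a constant in the exponent, how many samples symmetric squared-loss MKL over axis-aligned tree NTKs needs to learn hard trees on three-valued features. A single rule is already a worst case. Unrestricted architecture search still needs a stretched-exponential sample for regression, and a superpolynomial sample for classification with forest targets. A polynomial guarantee becomes possible when thresholds are treated as part of the architecture.

## A. Proof of Lemma 3.1

Replacing $u$ by $-u$ shows that $\mathcal T(-p,-q)=\mathcal T(p,q)$, and likewise for $\dot{\mathcal T}$. Both versions of $\Sigma_s$ are unchanged when a coordinate is negated in both arguments. Hence

$$k(z\odot x,z\odot x')=k(x,x')\qquad\text{for all }z\in\{-1,1\}^F,$$

where $\odot$ is the coordinatewise product.

The maps $U_z:k(x,\cdot)\mapsto k(z\odot x,\cdot)$ therefore extend to an orthogonal representation of $\{-1,1\}^F$. The Hilbert space splits orthogonally into subspaces $\mathcal H_J$ on which $U_z$ acts as the scalar $\chi_J(z)$. The projection $\Pi_J$ onto $\mathcal H_J$ satisfies

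$$\Pi_Jk(z\odot x,\cdot)=\chi_J(z)\,\Pi_Jk(x,\cdot).$$

Let $x$ have support $A$. If $J$ contains some $s\notin A$, negating coordinate $s$ fixes $x$ and negates this projection, so the projection is zero. For $J\subseteq A$, put $u_{J,A}=\Pi_Jk(\mathbf 1_A,\cdot)$, where $\mathbf 1_A$ is the indicator vector of $A$. Writing $x=z\odot\mathbf 1_A$ gives Equation (6). Finally,

$$k(x',x)=\sum_{J\subseteq A\cap A'}\chi_J(x')\chi_J(x)\langle u_{J,A'},u_{J,A}\rangle,$$

which proves the degree bound. ∎

## B. Construction of the Hard Distributions

Let $\mathrm{AND}_w:\{-1,1\}^w\to\{0,1\}$ be the indicator of $(-1,\dots,-1)$. We use the following published result.

**Fact B.1** (Buhrman et al., 1999; see de Wolf, 2008, Theorem 1). *There is an absolute constant $c_0\in(0,1]$ such that, for $\log3\le t\le w\log2$, every real polynomial within $e^{-t}$ of $\mathrm{AND}_w$ at all points has degree at least $c_0\sqrt{wt}$.*

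Given $e^{-cF}\le\varepsilon\le1/36$, put $\delta=2\sqrt\varepsilon$ and $t=\log(1/\delta)$. Then

$$t\ge\log3,\qquad \tfrac14\log(1/\varepsilon)\le t\le cF/2.\tag{B.1}$$

In particular, a small $c$ forces $F$ to be large.

Let $w\le F$ be an integer with $t\le w\log2$, and put $d=\lceil c_0\sqrt{wt}\rceil$. By Fact B.1, the uniform distance from $\mathrm{AND}_w$ to the polynomials of degree below $d$ exceeds $\delta$. Linear programming duality gives $\psi:\{-1,1\}^w\to\mathbb R$ that is orthogonal to all these polynomials and satisfies

$$\sum_z|\psi(z)|=1,\qquad\sum_z\psi(z)\,\mathrm{AND}_w(z)>\delta.$$

For a $w$-element set $A\subseteq[F]$, let $x_{A,z}$ carry the signs $z$ on $A$, in increasing order of coordinates, and zeros elsewhere. Let $P_w$ be the law of $x_{A,z}$ when $A$ is uniform and $z$ is drawn independently from $|\psi|$. Define

$$\Psi_A(g)=\sum_z\psi(z)\,g(x_{A,z}),\qquad\Psi(g)=\mathbb E_A\Psi_A(g).$$

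These objects have four properties.

1. $\Psi_A(f_*)>\delta$ for every $A$, because $f_*(x_{A,z})=\mathrm{AND}_w(z)$.
2. $\Psi_A(g)=0$ whenever $z\mapsto g(x_{A,z})$ has degree below $d$.
3. $\Psi_A(g)^2\le\mathbb E_{P_w}[g^2\mid A]$ and $\Psi(g)^2\le\mathbb E_{P_w}g^2$, by the Cauchy–Schwarz inequality.
4. $\Pr[J\subseteq A]\le(w/F)^{|J|}$ for every fixed $J$.

Properties 1 and 3 give

$$R(g)\le\varepsilon\quad\Longrightarrow\quad\Psi(g)>\delta/2.\tag{B.2}$$

## C. Proof of Theorem 3.2

Take $w=\lfloor F/2\rfloor\ge F/3$ and $P=P_w$. By Equation (B.1), for a sufficiently small absolute $c$ we have $t\le w\log2$ and $d\ge20t$, and moreover

$$d\ge20,\qquad\delta\ge2^{-d/12},\qquad Q\le2^{d/8}.\tag{C.1}$$

For a mixture kernel $k$ with vectors $u_{J,A}$ as in Lemma 3.1, define its high-order mass at $A$ by

$$\kappa_k(A)=\sum_{J\subseteq A,\ |J|\ge d}\|u_{J,A}\|_k^2.$$

We have $\|u_{J,A}\|_k^2=\mathbb E_z[\chi_J(z)\,k(\mathbf 1_A,z\odot\mathbf 1_A)]$ for uniform $z\in\{-1,1\}^F$. Thus $\kappa_k(A)$ is linear in $k$, and it is unchanged when the same permutation of features is applied to $k$ and $A$.

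**Step 1: the norm of $\Psi$.** By the reproducing property, Equation (6), and property 2, we have $\Psi(g)=\langle g,v\rangle_k$ with

$$v=\sum_{|J|\ge d}\mathbb E_A\big[\mathbb 1[J\subseteq A]\,\Psi_A(\chi_J)\,u_{J,A}\big].$$

The summands are orthogonal, and $|\Psi_A(\chi_J)|\le1$. The Cauchy–Schwarz inequality and property 4 give

$$\|v\|_k^2\le\sum_{|J|\ge d}\Pr[J\subseteq A]\;\mathbb E_A\big[\mathbb 1[J\subseteq A]\,\|u_{J,A}\|_k^2\big]\le2^{-d}\,\mathbb E_A\kappa_k(A).\tag{C.2}$$

**Step 2: proof of (b).** If $x$ has support $A$, then $\kappa_k(A)\le k(x,x)$. So $\|v\|_k^2\le2^{-d}$ under the assumption of (b). If $R(g)\le\varepsilon$, Equations (B.2) and (C.1) give

$$\|g\|_k^2\ge\delta^22^d/4\ge2^{d/2}\ge Q.$$

Equation (2) is the gradient flow, at rate $\eta$, of the loss $\frac1{2N}\sum_i(g(x_i)-y_i)^2$. This loss starts at a value of at most $1/2$. Hence $\int_0^\tau\|\partial_sg_s\|_k^2\,ds\le\eta/2$, and so $\|g_\tau\|_k^2\le\eta\tau/2$. This proves (b).

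**Step 3: the optimality condition of MKL.** Let $H_k$ be the Gram matrix of $k$ on the sample. The inner minimum in Equation (3) equals $\lambda y^\top(H_k+\lambda I)^{-1}y$. For an optimal kernel $\hat k$, the output is

$$\hat g=\sum_ia_i\hat k(x_i,\cdot),\qquad a=(H_{\hat k}+\lambda I)^{-1}y.$$

For $k\in\mathcal K$, the derivative of the inner minimum at $\hat k$ in the direction $k-\hat k$ is $-\lambda a^\top(H_k-H_{\hat k})a$. It is nonnegative because $\mathcal K$ is convex. Therefore

$$a^\top H_ka\le a^\top H_{\hat k}a=a^\top y-\lambda\|a\|_2^2\le\|a\|_1\qquad\text{for all }k\in\mathcal K.\tag{C.3}$$

**Step 4: an event that does not depend on $\lambda$.** Since $\mathcal K$ is compact and symmetric, $\kappa^*=\max_{k\in\mathcal K}\kappa_k(A)$ is attained and is the same for all $w$-element sets $A$. If $\kappa^*=0$, Equation (C.2) shows that $\Psi$ vanishes on all outputs and their limits, and (a) follows from Equation (B.2). Assume $\kappa^*>0$, and fix a maximizer $k_A$ for each $A$.

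Let $A_i$ be the support of $x_i$. Call $J\subseteq A_i$ *shared* if $J\subseteq A_j$ for some $j\ne i$. Let $Z_i$ be the contribution of shared sets to the sum defining $\kappa_{k_{A_i}}(A_i)=\kappa^*$. The kernel $k_{A_i}$ depends only on $A_i$, so property 4 gives

$$\mathbb E[Z_i\mid A_i]\le N2^{-d}\kappa^*.$$

By Markov's inequality and a union bound, $Z_i\le\kappa^*/2$ for all $i$, except with probability at most $2N^22^{-d}<0.01$. We work on this event.

**Step 5: proof of (a).** Choose $i$ with $|a_i|=\|a\|_\infty$, and take $k=k_{A_i}$. By Equation (6),

$$a^\top H_ka=\sum_J\Big\|\sum_{j:\,J\subseteq A_j}a_j\chi_J(x_j)\,u_{J,A_j}\Big\|_k^2\ge a_i^2(\kappa^*-Z_i)\ge a_i^2\kappa^*/2.$$

The first inequality keeps only the sets $J\subseteq A_i$ that have size at least $d$ and are not shared. By Equation (C.3), the left side is at most $N|a_i|$. Hence $\|a\|_1\kappa^*\le2N^2$.

Now apply Step 1 to $\hat k$. The vector $v$ lies in $\bigoplus_{|J|\ge d}\mathcal H_J$. The projection of each $\hat k(x_j,\cdot)$ onto this space has squared norm $\kappa_{\hat k}(A_j)\le\kappa^*$. Therefore

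$$|\Psi(\hat g)|\le\|a\|_1\sqrt{\kappa^*}\sqrt{2^{-d}\kappa^*}\le2N^22^{-d/2}\le2^{1-d/4}\le\delta/2,$$

where the last two steps use Equation (C.1). This holds for all $\lambda>0$ at once, and it passes to limits because $\Psi$ is continuous. Equation (B.2) completes the proof. ∎

## D. Proofs of Theorem 3.3, Proposition 3.4, and Theorem 3.5

Let $A_i$ be the support of $x_i$. All three proofs use one consequence of Lemma 3.1. On inputs with support $A$, every kernel expansion is a polynomial in the signs of degree at most $\max_i|A\cap A_i|$.

### D.1. Proof of Theorem 3.3

In Appendix B, take

$$w=\big\lfloor(c_0/e^2)^{2/3}F^{2/3}t^{1/3}\big\rfloor,\qquad P=P_w.$$

For small $c$, Equation (B.1) gives $t/\log2\le w\le F$ and $d\ge2$. It also gives $d=\Omega(F^{1/3}\log^{2/3}(1/\varepsilon))$ with an absolute constant, so we may assume $N\le e^{d/2}$. The choice of $w$ ensures $e^2w^2\le c_0F\sqrt{wt}\le dF$.

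Fix the sample. For a fresh support $A$, property 4 yields

$$\Pr\big[|A\cap A_i|\ge d\big]\le\binom wd\Big(\frac wF\Big)^d\le\Big(\frac{ew^2}{dF}\Big)^d\le e^{-d}.$$

So with probability at least $1-e^{-d/2}>1/2$ over $A$, every kernel expansion $g$ has degree below $d$ on $A$. For such $A$, properties 1 to 3 give $\mathbb E[(f_*-g)^2\mid A]>\delta^2$. Hence $R(g)>\delta^2/2=2\varepsilon$. ∎

### D.2. Proof of Proposition 3.4

A fresh input has a support $A$ of size $w$ with probability

$$\binom FwF^{-w}(1-1/F)^{F-w}\ge w^{-w}/e.$$

Given such an $A$, the probability that some $A_i$ contains it is at most $NF^{-w}\le1/2$. Otherwise the predictor has degree below $w$ on $A$. The signs on $A$ are uniform, and the top Fourier coefficient of $\mathrm{AND}_w$ is $\pm2^{-w}$. By Parseval's identity, the conditional squared error is at least $4^{-w}$. Multiplying the three bounds and using $2e<6$ proves the claim. ∎

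### D.3. Proof of Theorem 3.5

Divide the features into blocks $B_1,\dots,B_r$ of size $2^r$. Under $P$, independently for each $j$, one uniformly chosen coordinate of $B_j$ receives a uniform sign $z_j$. All other coordinates are zero. For $h:\{-1,1\}^r\to\{0,1\}$, define

$$f(x)=\sum_{\zeta:\,h(\zeta)=1}\ \prod_{j=1}^r\prod_{s\in B_j}\mathbb 1[\zeta_jx_s\ge0].$$

Each summand is a hard tree with $F+1$ leaves. On an input drawn from $P$, the product indexed by $\zeta$ equals $\mathbb 1[\zeta=z]$. So $f(x)=h(z)$.

We choose $h$ by counting. Polynomials of degree at most $r/4$ on $\{-1,1\}^r$ form a space of dimension $m=\sum_{j\le r/4}\binom rj\le2^{0.82r}$. By the Sauer–Shelah lemma, they define at most $(2^r+1)^m$ classifiers $\mathbb 1[q>0]$. By Hoeffding's inequality, a uniformly random $h$ differs from a given classifier on less than a $0.495$ fraction of points with probability at most $\exp(-2\cdot0.005^2\cdot2^r)$. For large $r$, some $h$ therefore differs from all these classifiers on at least a $0.495$ fraction of points. Fix this $h$.

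For large $r$ we have $L\le2^{2.2r}$, so $N\le2^{r^2/5}$. For any fixed sample and a fresh support $A$,

$$\Pr\big[\max_i|A\cap A_i|>r/4\big]\le N\cdot2^r\cdot(2^{-r})^{r/4}\le2^{r-r^2/20}\le0.01.$$

Outside this event, every kernel expansion is a polynomial of degree at most $r/4$ in $z$. Since $z$ is uniform and independent of $A$, the classification error is at least $0.99\cdot0.495>0.49$. ∎

## E. Proof of Theorem 4.1

### E.1. From Approximation to Learning

**Lemma E.1.** *Let $\mathcal K$ be the convex hull of $m\ge2$ kernels $K_j$ with $K_j(x,x)\le1$. Suppose $g^\circ=\sum_jg_j$ with $\sum_j\|g_j\|_{K_j}\le B$, where $B\ge1$. Suppose also that $f\in[0,1]$ and $(g^\circ-f)^2\le\varepsilon/12$ almost surely. If $N\ge C_1B^4\varepsilon^{-2}\log m$ for a large absolute constant $C_1$, then MKL with $\lambda=N\varepsilon/(12B^2)$ has risk at most $\varepsilon$ with probability at least $2/3$.*

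*Proof.* Take $k=\sum_j\mu_jK_j$ with $\mu_j$ proportional to $\|g_j\|_{K_j}$, or any $k\in\mathcal K$ if all $g_j$ vanish. Then $\|g^\circ\|_k^2\le\sum_{j:\mu_j>0}\|g_j\|_{K_j}^2/\mu_j\le B^2$. So the optimum of Equation (3) is at most $N\varepsilon/6$. The output thus has empirical risk at most $\varepsilon/6$ and lies in

$$\mathcal G=\{g:\|g\|_k\le\sqrt2B\text{ for some }k\in\mathcal K\}.$$

By Cortes et al. (2009, Theorem 1), the empirical Rademacher complexity of $\mathcal G$ is $O(B\sqrt{\log(m)/N})$. Functions in $\mathcal G$ are bounded by $\sqrt2B$, so the squared loss is $O(B)$-Lipschitz on their range. Symmetrization and contraction bound the expected risk by $\varepsilon/6+O(B^2\sqrt{\log(m)/N})\le\varepsilon/3$. Markov's inequality finishes the proof. ∎

### E.2. Norms of Functions of Few Features

The $3\times3$ matrix of $\mathcal T$ on $\{-1,0,1\}$ is positive definite. Indeed, a null vector $(c_p)$ would satisfy $\sum_pc_p\sigma(up+\beta v)=0$ for all $u,v$, by continuity. Put $\beta v=-u\theta$ and let $u\to\infty$, for $\theta=\frac12,-\frac12,-\frac32$ in turn. This gives $c_1=c_0=c_{-1}=0$. Let $\lambda_0\in(0,1]$ be the least eigenvalue of this matrix.

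Every term of Equation (1) is positive semidefinite, so $\Theta_S$ dominates the product kernel $\prod_{s\in S}\mathcal T(x_s,x_s')$. Also $\Theta_S(x,x)\le1+C_2|S|$, where $C_2=(1+\beta^2)\alpha^2/\pi$. Hence, if $h$ depends only on the features in a set $S$,

$$\|h\|_{K_S}\le\Lambda^{|S|}\|h\|_\infty,\qquad\Lambda=\sqrt{3(1+C_2)/\lambda_0}\ge1.\tag{E.1}$$

We say that $g$ has a representation of *order* $D$ and *weight* $W$ if $g=\sum_{|S|\le D}h_S$, where $h_S$ depends only on the features in $S$ and $\sum_S\Lambda^{|S|}\|h_S\|_\infty\le W$. Under addition, weights add and the order is the larger of the two. Under multiplication, weights multiply and orders add. Put $\Gamma=3+4\Lambda$.

### E.3. Approximating a Rule

The next construction is a polynomial version of the small-error search algorithm of Buhrman et al. (1999).

**Lemma E.2.** *Let $\rho$ be a conjunction of $n\ge1$ single-feature tests, and let $\nu\ge1$ be an integer. There is a $[0,1]$-valued $q$ with $\|q-\rho\|_\infty\le4^{-\nu}$ that has a representation of order $2\pi\sqrt{n\nu}$ and weight $\Gamma^{2\pi\sqrt{n\nu}}$.*

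*Proof.* Let $j=j(x)$ count the failed tests. For $1\le i\le\min(\nu,n)$, put $m_i=\lceil\pi\sqrt{n/i}\rceil$. Then $(n/i)\sin^2(\pi/m_i)\le1$, so we may define $\theta_i\in[0,\pi/2]$ by

$$\sin^2\theta_i=(j/i)\sin^2(\pi/m_i).$$

With $T_l$ denoting the Chebyshev polynomials, let

$$q_i=\Big(\frac{\sin m_i\theta_i}{m_i\sin\theta_i}\Big)^2=\frac1{m_i^2}\sum_{a,b=0}^{m_i-1}T_{|a-b|}(\cos2\theta_i).$$

This function takes values in $[0,1]$. It equals $1$ when $j=0$ and $0$ when $j=i$. When $j\ge i$, it is at most $(m_i\sin(\pi/m_i))^{-2}\le1/4$. So $q=\prod_iq_i$ equals $1$ for $j=0$, vanishes for $1\le j\le\nu$, and is at most $4^{-\nu}$ for $j>\nu$.

The function $\cos2\theta_i=1-2(j/i)\sin^2(\pi/m_i)$ has order $1$ and weight $1+2\Lambda$. By the recurrence $T_{l+1}(\xi)=2\xi T_l(\xi)-T_{l-1}(\xi)$, the function $T_l(\cos2\theta_i)$ has order $l$ and weight $\Gamma^l$. Thus $q_i$ has order $m_i-1$ and weight $\Gamma^{m_i-1}$. Finally,

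$$\sum_i(m_i-1)\le\pi\sqrt n\sum_{i\le\nu}i^{-1/2}\le2\pi\sqrt{n\nu}.\qquad∎$$

### E.4. Approximating a Tree

We use the balanced decomposition of Spira (1971).

**Lemma E.3.** *Let $f$ be a hard tree with at most $L$ leaves, and let $\nu\ge4$ be an integer. There is a $[0,1]$-valued $g$ with $\|g-f\|_\infty\le2\cdot4^{-\nu}$ that has a representation of order $100\sqrt{L\nu}$ and weight $\Gamma^{100\sqrt{L\nu}}$.*

*Proof.* We use induction on the number of leaves, for all $\nu\ge4$ at once. A tree with one leaf is constant, and we take $g=f$.

Suppose the tree has exactly $L\ge2$ leaves. Descend from the root into the larger child until the current subtree has at most $2L/3$ leaves. This subtree has more than $L/3$ leaves. Let $f_1$ be its function, and let $\rho$ indicate that the input reaches it. Let $f_2$ be the tree obtained by replacing the parent of this subtree with its sibling. Then

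$$f=\rho f_1+(1-\rho)f_2.$$

Both $f_1$ and $f_2$ have at most $2L/3$ leaves, and $\rho$ is a conjunction of fewer than $L$ tests.

Approximate $\rho$ by $q$ using Lemma E.2 with parameter $\nu$. Approximate $f_1,f_2$ by $g_1,g_2$ using the induction hypothesis with parameter $\nu+1$. The function $g=qg_1+(1-q)g_2$ takes values in $[0,1]$, and

$$g-f=(q-\rho)(f_1-f_2)+q(g_1-f_1)+(1-q)(g_2-f_2).$$

Its error is therefore at most $4^{-\nu}+2\cdot4^{-\nu-1}\le2\cdot4^{-\nu}$.

Since $\nu\ge4$, we have $\frac23L(\nu+1)\le\frac56L\nu$. Also $100\sqrt{5/6}<92$. So $g$ has order $(2\pi+92)\sqrt{L\nu}$ and weight $3\Gamma^{(2\pi+92)\sqrt{L\nu}}$. Both are within the claimed bounds, because $3\le\Gamma$ and $2\pi+93<100$. ∎

### E.5. Completion of the Proof

Take the least integer $\nu\ge4$ with $(2\cdot4^{-\nu})^2\le\varepsilon/12$. Then $\nu=O(\log(1/\varepsilon))$. Put $D=\lfloor100\sqrt{L\nu}\rfloor$ and $B=\Gamma^{100\sqrt{L\nu}}$. By Lemma E.3 and Equation (E.1), Lemma E.1 applies to $\mathcal K_D$, with $m\le(F+1)^D$. It requires

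$$N\ge C_1B^4\varepsilon^{-2}D\log(F+1).$$

Since $\log(1/\varepsilon)\le L$, we have $\varepsilon^{-2}\le\exp(2\sqrt{L\log(1/\varepsilon)})$. This proves Theorem 4.1. Corollary 4.2 follows by combining it, for $\alpha=\beta=1$, with Theorem 3.2(a). ∎

## F. Proof of Proposition 4.3

On $\{-1,1\}$, write $\mathcal T(1,1)=\mathcal T(-1,-1)=t_+$ and $\mathcal T(1,-1)=\gamma t_+$. Positivity of $\sigma$ and Appendix E.2 give $0<\gamma<1$. Choose an integer $b=O(\log(2L))$ with $\gamma^{2b}\le1/(2L)$. We search over multisets of size at most $bL$.

The indicator of a reachable leaf fixes the values of a set $S$ of at most $L$ features. Let $S^{(b)}$ contain each of them $b$ times. The diagonal of $\Theta_{S^{(b)}}$ is the constant $t_+^{b|S|}(1+C_3b|S|)$, where $C_3=(1+\beta^2)\dot{\mathcal T}(1,1)/t_+$. Hence

$$K_{S^{(b)}}\succeq\frac1{1+C_3bL}\bigotimes_{s\in S}\begin{pmatrix}1&\gamma^b\\\gamma^b&1\end{pmatrix}.$$

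The inverse of each $2\times2$ factor has diagonal entries $(1-\gamma^{2b})^{-1}$. So the leaf indicator has squared norm at most

$$(1+C_3bL)(1-\gamma^{2b})^{-L}\le2(1+C_3bL).$$

The target is a combination of at most $L$ such indicators with coefficients in $[0,1]$. Lemma E.1 therefore applies with $g^\circ=f$, $B=L\sqrt{2(1+C_3bL)}$, and $m\le(F+1)^{bL}$. It gives a sample size of $O(L^7\log^3(2L)\,\varepsilon^{-2}\log(F+1))$. ∎

## G. Limitations

Our lower bounds concern limiting kernels. They do not apply to finite ensembles, or to training in which the thresholds move substantially. They also use the symmetric coding $\{-1,0,1\}$, and Section 4.2 shows that a different encoding can remove them.

Theorem 3.2(a) concerns the objective in Equation (3) with a symmetric search space. For other selection methods, including EasyMKL, our sample lower bound is Theorem 3.3. At constant error, the best exponent of $L$ in $\log N$ for unrestricted search lies between $1/3$ and $1/2$, and we do not determine it.

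The stretched-exponential bounds are for the squared error of unclipped predictions. For classification we prove only the quasi-polynomial bound of Theorem 3.5. The constants are not optimized, and the upper bounds count samples rather than computation.
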